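# Near-Optimal Regret in Polynomial Time for Revenue Management on a Fixed Network with Generic Fares and Correlated Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study accept/reject control in network revenue management when demand is exogenous, arbitrarily correlated over time, and accessible through a conditional simulator. Regret is measured against the hindsight optimum. For a fixed network with generic fares and a fixed $\varepsilon>0$, we construct a policy whose expected regret is at most $1+\varepsilon$ times that of the optimal online policy, plus a sampling error $\delta$. Its running time is polynomial in the horizon and in $1/\delta$. The depth of its nested simulations is independent of the horizon, the capacities and $\delta$. Both the exponent and the depth depend on the network, the fares and $\varepsilon$, and they are very large. For non-generic fares the bound acquires a term that measures ties in the hindsight problem. We show by example that policies of bounded depth cannot avoid such a term.

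*Key words:* approximation schemes; network revenue management; admission control; regret minimization; correlated demand; nested simulation

## 1. Introduction

A firm sells products that draw on shared resources, and it must accept or reject each request on arrival. The regret of a policy is the revenue it loses relative to a seller who knows all requests in advance. Let $R^o$ be the smallest expected regret of an online policy. When demand is correlated and forecasts evolve, $R^o$ can be zero, bounded, or proportional to the horizon $T$. No single rate in $T$ then describes good performance, and the optimal policy solves a dynamic program over exponentially many histories.

Zhang, Shi, Qin and Hua [16] proposed approximating $R^o$ itself within a factor. Their regret-parity policy achieves $2R^o$ for one resource and two fare classes. They also treated more classes under a fairness constraint. They left the removal of that constraint open, and suggested that the framework should reach other resource allocation problems. This paper shows that on every fixed network with generic fares, the factor can be brought arbitrarily close to one.

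### 1.1. Main Results and Contributions

First, we give an approximation scheme (Theorem 1). Fix the resource consumption matrix, the fares and $\varepsilon>0$. Given a conditional simulator of an arbitrary exogenous demand process, our policy $\tilde\pi$ runs in time polynomial in $T$ and $1/\delta$ and satisfies
$$\mathbb E[\mathcal R(\tilde\pi)]\le(1+\varepsilon)R^o+\varepsilon\,\mathbb E[\Delta]+\delta .$$
Here $\Delta$ is the largest distance from a chosen hindsight-optimal sales vector to any other. It is zero for all fares outside finitely many hyperplanes. It is also zero for a single resource with unit-size requests and distinct fares, which covers the multi-class problem of [16] without fairness. Requests are indivisible, capacities are never exceeded, and there is no additive rounding loss.

Second, we introduce a way to obtain multiplicative guarantees for this nonconvex problem. Regret parity with uneven odds builds a *corridor* of sales trajectories. Its expected final width is comparable to the unavoidable regret, and it contains a near-optimal policy. Inside the corridor, the problem reduces to control on a bounded grid, which we solve with a simulation depth independent of $T$.

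Third, we show that ties are a real obstruction (Theorem 2). On a single flight that sells individual seats and groups of three at the same fare per seat, a policy of bounded depth can have regret bounded away from zero while $R^o=0$, and this happens for every such policy.

These are results about complexity. The exponent produced by our proof is at least doubly exponential in $1/\varepsilon$, and we do not propose the full scheme for practical use.

### 1.2. Relevant Literature

**Regret in revenue management.** For independent arrivals with finitely many types, bounded regret is known under various conditions [1, 5, 10, 14]. Besbes, Kanoria and Kumar [4] give a simulation-based policy that inherits the guarantees of suitable reference algorithms. Under general correlation, re-solving heuristics and the Bayes selector can lose order $T$ relative to the optimal online policy [6, Example 1]. The work closest to ours is [16], which builds on the cost balancing of Levi et al. [12]. The coin in Lemma 1 and the charging argument in Lemma 2 are adapted from [16].

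**Approximation under general correlations.** Jiang [9] approximates the optimal revenue within a constant factor for Markovian arrivals. Chen and Goldberg [7] give approximation schemes for optimal stopping from a simulator, with nesting depth independent of the horizon. Cetin, Chen and Goldberg [6] obtain an optimality gap of $\varepsilon T$ for network revenue management. Zhang and Jaillet [15] obtain a gap of the same order for convex multistage programs.

The algorithms of [6, 15] are much faster than ours and allow large networks. Their running-time bounds are exponential in a power of $1/\varepsilon$, however, so they do not give a gap of $T^{1-\gamma}$ in polynomial time for any fixed $\gamma>0$. On a fixed network with generic fares, our gap is $\varepsilon R^o+\delta$, however small $R^o$ may be.

**Other related work.** Nested sampling to the full depth $T$ is analyzed by Kearns, Mansour and Ng [11]. Our random offsets use the shifting technique of Baker [3]. Lemma 4 is a version of policy search by dynamic programming [2]. The induction on alphabets in Lemma 5 is in the spirit of Simon's factorization forests [13]. Proposition 1 uses Graver's test sets [8].

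### 1.3. Organization

The model is stated in §2. In §3 we express regret as a terminal cost and extend regret parity. The policy is constructed and analyzed in §4, and §5 treats ties. Two routine proofs appear in the Appendix.

## 2. Network Problem Formulation

There are $m$ resources with capacities $M\in\mathbb Z_+^m$, and $n$ products. Product $i$ has fare $r_i>0$ and consumes column $i$ of $A\in\mathbb Z_+^{m\times n}$. We call $(A,r)$ the *network*.

In period $t=1,\dots,T$ the firm observes an information set $f_t$. It contains $f_{t-1}$, the current request if there is one, and any outside signals. At most one request arrives per period. The firm accepts or rejects it at once, and may accept only if capacity suffices.

The law of the sample path $f_T$ does not depend on the firm's decisions. It has finite support of any size and is otherwise arbitrary. Throughout, $\|\cdot\|$ is the $\ell_1$ norm.

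### 2.1. Simulation-Based Policies

Our policy knows $A,r,M,T$ and has a *simulator*. Given an initial segment $f_t$ of a real or previously simulated path, the simulator returns an independent path from the conditional law given $f_t$. The real path has *depth* zero. A call on a segment of a path of depth $k$ returns a path of depth $k+1$. The depth of a procedure is the largest depth it uses. A simulator call, an arithmetic operation and a biased coin flip each count as one operation.

A procedure with error parameter $\delta\in(0,1/2]$ is *efficient* if it uses at most $(T/\delta)^D$ operations over the horizon and has depth at most $D$. The constant $D$ may depend on the network and on other parameters held fixed, but not on $T$, $M$, $\delta$ or the demand law.

We often *enlarge* the process by running an auxiliary online procedure and adding its decisions and memory to the information sets. This reveals nothing about future demand, so a policy for the enlarged process is a randomized policy for the original one. To simulate the enlarged process, we simulate the original one and continue the auxiliary procedure along the result.

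Under enlargement, depths add and polynomial operation counts multiply. Efficiency therefore survives a bounded number of successive enlargements. It also survives running polynomially many procedures side by side, and dividing $\delta$ by a polynomial in $T$.

### 2.2. Sample Path Regret

Let $N\in\mathbb Z_+^n$ count the requests on the sample path. The hindsight problem is
$$\max\{r\cdot x:\ Ax\le M,\ 0\le x\le N,\ x\in\mathbb Z^n\}.$$
Let $x^*$ be its lexicographically first optimal solution, and set
$$\Delta=\max\{\|x-x^*\|:\ x\text{ is optimal}\}.$$
For a fixed network, both can be found by enumerating at most $(T+1)^n$ vectors.

The regret $\mathcal R(\pi)$ of a policy $\pi$ is $r\cdot x^*$ minus its revenue. Let $\pi^o$ be a deterministic optimal online policy. It knows the demand law and has unlimited computing power. We write $R^o=\mathbb E[\mathcal R(\pi^o)]$.

## 3. Regret-Based Reformulation

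### 3.1. Plans and Terminal Regret

A *plan* is an adapted process $y_t\in\mathbb Z^n$ with $y_0=0$, whose coordinate $i$ may rise by one at a request for product $i$ and otherwise stays constant. A plan may ignore capacities. To *execute* it, we accept a request when the plan does and capacity suffices. Inside norms and costs, a plan without a time index denotes its value at $T$.

The allowed increments are preserved by coordinatewise maxima and minima and by adding constants. Write $\operatorname{clip}(y;\ell,u)=\max(\ell,\min(y,u))$. If $y,y'$ and $\ell\le u$ are plans and $s\ge0$ is an integer, then the following are also plans:
$$\operatorname{clip}(y;\ell,u),\qquad \operatorname{clip}(y;y'-s,y'+s),\qquad \min(y,y'+s).$$

**Proposition 1.** *There are constants $c,G>0$, depending only on the network, such that the function*
$$\varphi(y)=r\cdot(x^*-y)+\big(\max_i r_i+c\big)\,\|(Ay-M)^+\|$$
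*has the following properties on every sample path, for integer vectors $0\le y\le N$.*

*(a) Executing a plan with terminal value $y$ gives regret at most $\varphi(y)$, with equality if $Ay\le M$.*

*(b) $\varphi$ is $G$-Lipschitz and $\varphi(x^*)=0$.*

*(c) $\varphi(y)\ge c\,(\|y-x^*\|-\Delta)$.*

*Moreover, $\Delta=0$ for all $M$ and $N$ whenever $r$ avoids a finite set of hyperplanes determined by $A$.*

The proof is in the Appendix. In §3 and §4 we choose the unit of money so that $c=1$, and we take $G$ to be a positive integer. If $y^o$ is the plan of $\pi^o$, then
$$\mathbb E\,\varphi(y^o)=R^o,\qquad \mathbb E\|y^o-x^*\|\le R^o+\mathbb E\Delta. \tag{1}$$

### 3.2. Regret Parity with Odds

Let $\alpha,\beta\in[0,1]$ be functions of the full sample path and of the current state, and let $\lambda>0$. The *parity coin* draws $B$ conditional paths and forms the sample means $\hat\alpha,\hat\beta$. It then sets $\xi=1$ with a probability $\theta$ satisfying
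$$\theta\hat\alpha=\lambda(1-\theta)\hat\beta,$$
and sets $\xi=0$ otherwise.

**Lemma 1.** *If $J\in\{0,1\}$ is known before these draws, then*
$$\big|\mathbb E[J\xi\alpha]-\lambda\,\mathbb E[J(1-\xi)\beta]\big|\le\zeta:=(1+\lambda)/\sqrt B .$$

*Proof.* Condition on the current information, and let $\bar\alpha,\bar\beta$ be the true conditional means. The draws are independent of the real future. Also,
$$|\theta\bar\alpha-\lambda(1-\theta)\bar\beta|\le|\bar\alpha-\hat\alpha|+\lambda|\bar\beta-\hat\beta|,$$
and each estimation error has mean at most $1/\sqrt B$. **Q.E.D.**

Now fix one product and an integer *target* $Y$, which is a function of the full sample path. The *parity counter* $p$ with odds $\lambda$ starts at zero. At a request for this product in period $t$, let $N_{(t,T]}$ be the number of later requests for it, and put
$$k_t=p_{t-1}+1,\qquad k'_t=k_t+N_{(t,T]} .$$
Accepting reaches the count $k_t$, while rejecting gives up the count $k_t'$. The counter accepts when the parity coin $\xi_t$ equals one, where $\alpha_t=\mathbb 1(k_t>Y)$ and $\beta_t=\mathbb 1(k'_t\le Y)$.

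**Lemma 2.** *For fixed $\lambda$ and a suitable $B$ polynomial in $T/\delta$, the following holds. If $y$ is this product's coordinate in any plan adapted to the given process, then*
$$\mathbb E\big(\min(y_T,Y)-p_T\big)^+\le\lambda^{-1}\,\mathbb E(y_T-Y)^++\delta, \tag{2}$$
$$\mathbb E\big(p_T-\max(y_T,Y)\big)^+\le\lambda\,\mathbb E(Y-y_T)^++\delta. \tag{3}$$

*Proof.* Over the acceptances, $k_t$ takes each value in $(0,p_T]$ once. Over the rejections, $k'_t$ takes once each value above $p_T$ and at most the total number of requests. Let $J_t=\mathbb 1(y_t\ge k_t)$. All sums below run over requests for the product.

An integer in $(p_T,\min(y_T,Y)]$ equals $k'_t$ at some rejection. There $\beta_t=1$, and $J_t=1$ because $y_t\ge y_T-N_{(t,T]}\ge k_t$. In addition, acceptances with $J_t\alpha_t=1$ have distinct values $k_t\in(Y,y_T]$. Hence
$$\big(\min(y_T,Y)-p_T\big)^+\le\sum J_t(1-\xi_t)\beta_t,\qquad \sum J_t\xi_t\alpha_t\le(y_T-Y)^+ .$$

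Likewise, an integer in $(\max(y_T,Y),p_T]$ equals $k_t$ at an acceptance with $\alpha_t=1$ and $J_t=0$. Rejections with $(1-J_t)\beta_t=1$ have distinct values $k'_t\in(y_T,Y]$. Hence
$$\big(p_T-\max(y_T,Y)\big)^+\le\sum(1-J_t)\xi_t\alpha_t,\qquad \sum(1-J_t)(1-\xi_t)\beta_t\le(Y-y_T)^+ .$$

Apply Lemma 1 to $J_t$ and to $1-J_t$, with $T\zeta\max(1,1/\lambda)\le\delta$. **Q.E.D.**

For $\lambda=1$, adding (2) and (3) gives
$$\mathbb E|p_T-Y|\le2\,\mathbb E|y_T-Y|+2\delta, \tag{4}$$
which is the factor two of [16]. The separate inequalities say more. When $\lambda$ is large, one counter nearly dominates *every* competing plan, up to the target.

## 4. Approximation Algorithm: Corridor Policy

### 4.1. Policy Description

The policy $\tilde\pi$ runs three steps concurrently as requests arrive.

1. It uses parity counters to build a corridor, that is, two plans $\ell\le u$ (§4.2).
2. For each scale that the final width of the corridor might take, it solves a control problem on a bounded grid (§4.3).
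3. It merges these solutions into one plan (§4.4) and executes that plan.

We specify and analyze each step in turn. Errors are measured in terms of
$$S=R^o+\mathbb E\Delta+\delta .$$
The policy does not need to know $S$.

### 4.2. Constructing the Corridor

Fix an integer $K\ge1$, and run every parity counter in this subsection with error $\delta'=\delta/(2nK)$. Let the *baseline* $b$ consist of the parity counters with targets $x_i^*$ and odds one. Set
$$\rho_0=\|b-x^*\|+\Delta .$$

For $k=0,\dots,K-1$, enlarge the process by all counters built so far, so that $\rho_k$ is a function of the sample path. For each product $i$, run two counters:

- $p_i^+$ with target $b_{T,i}+\rho_k$ and odds $K$;
- $p_i^-$ with target $b_{T,i}-\rho_k$ and odds $1/K$.

Then define
$$u^k=\max(b,p^+),\qquad \ell^k=\min(b,p^-),\qquad w_k=\|u^k-\ell^k\|,$$
$$\rho_{k+1}=\rho_k+G(w_k+\rho_0).$$
The corridor is $(\ell,u)=(\ell^k,u^k)$, where $k$ is drawn uniformly from $\{0,\dots,K-1\}$ before period 1. Its width is $w=\|u-\ell\|$. For fixed $K$ this construction is efficient.

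**Lemma 3.** *The corridor satisfies $\mathbb Ew\le3(7nKG)^KS$, and the plan $z=\operatorname{clip}(y^o;\ell,u)$ satisfies*
$$\mathbb E\,\varphi(z)\le R^o+7GS/K .$$

*Proof.* By (1) and (4), $\mathbb E\|b-x^*\|\le2S$. Hence $\mathbb E\rho_0\le3S$, and $d=\|y^o-b\|$ has $\mathbb Ed\le3S$.

To bound the width, take $y=b_i$ in (3) for $p^+_i$ and in (2) for $p_i^-$. Each counter passes its target, in the direction away from $b$, by at most $K\,\mathbb E\rho_k+\delta'$ in expectation. Therefore
$$\mathbb Ew_k\le2n(K+1)\,\mathbb E\rho_k+\delta,\qquad \mathbb E\rho_{k+1}\le(1+4nKG)\,\mathbb E\rho_k+4GS .$$
Induction gives $\mathbb E\rho_k\le3(7nKG)^kS$. Since $w_k\le\rho_{k+1}$, the first claim follows.

Let $z^k=\operatorname{clip}(y^o;\ell^k,u^k)$. We compare it with $y^o$ on three events.

*Case 1: $d\le\rho_k$.* Here $y^o_{T,i}$ lies between the two targets for every $i$. Take $y=y_i^o$ in (2) for $p_i^+$ and in (3) for $p_i^-$. Summing over products gives
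$$\mathbb E\big[\|z^k-y^o\|\,\mathbb 1(d\le\rho_k)\big]\le\mathbb Ed/K+2n\delta'\le4S/K .$$

*Case 2: $d>\rho_{k+1}$.* Both $z^k$ and $b$ lie in the corridor, so Proposition 1(b) and (c) give
$$\varphi(z^k)\le G(w_k+\rho_0)\le d-\rho_0\le\varphi(y^o).$$

*Case 3: $\rho_k<d\le\rho_{k+1}$.* Each coordinate of $z^k$ lies between those of $b$ and $y^o$, so $\|z^k-y^o\|\le d$.

The events in Case 3 are disjoint for different $k$. Using the Lipschitz bound in Cases 1 and 3 and averaging over $k$, we obtain
$$\mathbb E\,\varphi(z)-R^o\le4GS/K+G\,\mathbb Ed/K\le7GS/K.\qquad\textbf{Q.E.D.}$$

### 4.3. Control on a Bounded Grid

A *grid problem* has states $q\in\{0,\dots,L\}^n$, an initial state $q_0$, and an *alphabet* $\Sigma\subseteq\{\pm e_1,\dots,\pm e_n\}$ of signed unit vectors. In each period, an exogenous process shows at most one letter of $\Sigma$. A *controller* may add this letter to its state, provided the state remains in the grid.

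The terminal cost $h(q)$ is an arbitrary function of the state and the sample path, with
$$W:=\max_qh(q)-\min_qh(q)\le1 .$$
An evaluation of $h$ counts as one operation.

We call a class of grid problems *solvable* if, for each fixed $n$, $L$ and $\eta>0$, there is an efficient controller $q$ such that
$$\mathbb E\,h(q_T)\le\mathbb E\,h(q'_T)+\eta\,\mathbb EW+\delta\qquad\text{for every controller }q'. \tag{5}$$
An alphabet is solvable if the class of all grid problems over it is solvable. The error in (5) is proportional to $\mathbb EW$, which may be very small. This is what lets us add up the errors of many subproblems.

The class of problems that show at most one letter in the whole horizon is solvable. When the letter $a$ appears and the move is allowed, estimate the conditional mean of $h(q_0+a)-h(q_0)$ from $\lceil\delta^{-2}\rceil$ paths, and move if the estimate is negative. The loss is at most the absolute estimation error, whose mean is at most $\delta$.

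**Lemma 4.** *Fix $H$. Suppose each letter receives on arrival a label in $\{1,\dots,H\}$, and labels never decrease over time. Suppose each label is either used at most once or used only on letters from a specified solvable alphabet. Then this class of problems is solvable.*

*Proof.* Let $\tau_k$ be the first period showing a label at least $k$. Set $\tau_k=T+1$ if there is none, with $f_{T+1}=f_T$. Let $V_k(q)$ be the optimal conditional expected cost from state $q$ just before the decision at $\tau_k$.

We construct, backward in $k$, a controller that starts at $\tau_k$ in any given state $q$. Write $C_k(q)$ for its realized cost, with $C_{H+1}=h$.

Given the controller for $k+1$, enlarge the process by running it from every grid state, starting at $\tau_{k+1}$. Then $C_{k+1}(\cdot)$ is a function of the enlarged sample path. Its values are values of $h$, so they differ by at most $W$.

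At $\tau_k$, consider the conditional problem that keeps only the letters labeled $k$ and has terminal cost $C_{k+1}$. Solve it with parameters $\eta/H$ and $\delta/H$. From $\tau_{k+1}$ on, follow the run that starts at the state reached.

Apply (5), taking as competitor the optimal controller's moves on the letters labeled $k$. The state that this competitor reaches is known at $\tau_{k+1}$, so backward induction gives
$$\mathbb E[C_k(q)\mid f_{\tau_k}]\le V_k(q)+\frac{H+1-k}{H}\big(\eta\,\mathbb E[W\mid f_{\tau_k}]+\delta\big).$$
Take $k=1$. The construction uses $H$ successive enlargements, so it is efficient. **Q.E.D.**

**Lemma 5.** *Every alphabet is solvable.*

*Proof.* We use induction on $|\Sigma|$. The empty alphabet is trivial. Let $q'$ be a deterministic optimal controller, and assume $\eta\le1$. It suffices to prove (5) with constant multiples of $\eta$ and $\delta$.

*Case 1: some $a\in\Sigma$ has $-a\notin\Sigma$.* By reflection, assume $a=e_i$. A controller uses $a$ at most $L$ times. We show that a bounded number of its occurrences is enough.

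At each occurrence of $a$, flip a parity coin $\xi_t$ with
$$\lambda=L/\eta,\qquad \alpha_t=W,\qquad \beta_t=W\cdot\mathbb 1(\text{at most }L-1\text{ occurrences of }a\text{ follow}),$$
and with $T\zeta\le\delta$. *Mark* the occurrence if $\xi_t=1$.

Consider an imitator $q$ that copies $q'$ in the other coordinates. In coordinate $i$, it moves at a marked occurrence exactly when $J_t:=\mathbb 1(q'_{t,i}>q_{t-1,i})$ equals one. It never gets ahead of $q'$.

Suppose it ends behind. The last time it fell behind was at an unmarked occurrence with $J_t=1$, and $J=1$ at all later occurrences. Let $t$ be the last unmarked occurrence with $J_t=1$. Every occurrence after $t$ is marked, and the imitator moves at each of them. It ends below $L$, so there are at most $L-1$ of them, and thus $\beta_t=W$.

The imitator moves at most $L$ times in coordinate $i$. Lemma 1 therefore gives
$$\mathbb E\big[W\,\mathbb 1(q_T\ne q'_T)\big]\le\mathbb E\sum_tJ_t(1-\xi_t)\beta_t\le\frac1\lambda\Big(\mathbb E\Big[W\sum_tJ_t\xi_t\Big]+\delta\Big)\le\eta\,\mathbb EW+\delta .$$

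Since $\sum_t\beta_t\le LW$, Lemma 1 also gives $\mathbb E[W\sum_t\xi_t]\le\lambda L\,\mathbb EW+\delta$. With $\kappa=\lceil\lambda L/\eta\rceil$, it follows that
$$\mathbb E\big[W\,\mathbb 1(\text{more than }\kappa\text{ marks})\big]\le\eta\,\mathbb EW+\delta .$$

Erase all occurrences of $a$ except the first $\kappa$ marked ones. By the last two displays, this raises the optimal cost by at most $2\eta\,\mathbb EW+2\delta$. The remaining letters form at most $\kappa+1$ runs over $\Sigma\setminus\{a\}$, separated by single letters. Lemma 4 and the induction hypothesis solve this problem.

*Case 2: $\Sigma=-\Sigma$.* Order the letters cyclically. Divide time into *stages*, each of which ends when the next letter in the cyclic order appears. A *block* is $L|\Sigma|$ consecutive stages. A completed block contains every letter at least $L$ times.

One controller *chases* another if, after seeing the other's move, it uses the current letter exactly when this reduces their distance. In each coordinate the two cannot cross without meeting, and once they meet they stay together. A chaser that is below moves up at every $e_i$, and one that is above moves down at every $-e_i$. So they meet within one completed block. Coordinates with no letter in $\Sigma$ stay at their initial values for all controllers considered here.

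Let $Q=\lceil1/\eta\rceil$, and draw $\nu$ uniformly from $\{1,\dots,Q\}$ before period 1. Place *resets* at the ends of blocks $\nu,\nu+Q,\nu+2Q,\dots$. These divide the horizon into at most $T+1$ *episodes*. Exactly one episode, possibly empty, is final.

For each episode $e$, define a grid problem that starts at $q_0$, keeps only the letters of that episode, and has cost $h\cdot\mathbb 1(e\text{ is final})$. It has at most $QL|\Sigma|$ stages. Each stage is a run that avoids a specified letter, followed by at most one further letter. By Lemma 4 and the induction hypothesis, we can solve it with parameters $\eta$ and $\delta/(T+1)$. Call the solution $q^e$. Our controller $q$ chases $q^e$ during episode $e$.

For the comparison, let $\tilde q^e$ start episode $e$ at $q_0$ and chase $q'$. Let $F$ denote the final episode. Summing (5) over episodes gives
$$\mathbb E\,h(q^F_T)\le\mathbb E\,h(\tilde q_T^F)+\eta\,\mathbb EW+\delta .$$

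If $F$ is the first episode or contains a completed block, then $q_T=q_T^F$ and $\tilde q^F_T=q'_T$. Otherwise the number of completed blocks is congruent to $\nu$ modulo $Q$. On each sample path this has probability $1/Q$. Hence
$$\mathbb E\,h(q_T)\le\mathbb E\,h(q'_T)+3\eta\,\mathbb EW+\delta.\qquad\textbf{Q.E.D.}$$

### 4.4. Optimizing within the Corridor

The width $w$ can be as large as $T$ and is known only at the end of the horizon. We therefore use grids of several resolutions.

Call a request an *up-opportunity* if the plan $\ell$ rejects it, and a *down-opportunity* if $\ell$ accepts it. A process $y$ starting at zero is a plan exactly when it is adapted and each coordinate of $y-\ell$ changes only by $+1$ at its up-opportunities and by $-1$ at its down-opportunities.

The *grid of step $s$* starts at $q_0=0$. It shows $e_i$ at every $s$-th up-opportunity for product $i$, and $-e_i$ at every $s$-th down-opportunity.

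**Lemma 6.** *On the grid of step $s$, the following hold at all times.*

*(a) From any controller $q$ one can compute online a plan $y\ge\ell$ with $\|y-\ell-sq\|_\infty\le s-1$.*

*(b) For any plan $y$ with $0\le y-\ell\le sL$, there is a controller $q$ with $\|y-\ell-sq\|_\infty\le2(s-1)$.*

The proof is in the Appendix.

**Lemma 7.** *Suppose the information sets include plans $\ell\le u$, and let $w=\|u-\ell\|$. For each fixed $\eta>0$ there is an efficiently computable plan $y$ such that*
$$\mathbb E\,\varphi(y)\le\mathbb E\,\varphi(z)+\eta G\,\mathbb Ew+\delta$$
*for every plan $z$ with $\ell\le z\le u$ that is adapted to these information sets.*

*Proof.* Let $H=\lceil16n/\eta\rceil$ and $L=2^H$. Before period 1, draw $\nu$ uniformly from $\{0,\dots,H-1\}$. Define the scales $s_{-1}=0$ and $s_j=2^{\nu+jH}$ for $j\ge0$. The *band* of a sample path is the smallest $j\ge0$ with $w\le s_j$. We denote it by $j^*$ and note that $j^*\le T$.

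*Solving one band.* For $j=0,\dots,T$ with $s_{j-1}<T$, take the grid of step $s=\max(1,s_{j-1})$. Then $s_j\le sL$ and $s-1\le s_{j-1}$. Give this grid the terminal cost
$$h_j(q)=\mathbb 1(j^*=j)\,\varphi\big(\min(\ell_T+sq,\,u_T)\big).$$
Its values differ by at most $Gw\,\mathbb 1(j^*=j)\le GT$. Divide it by $GT$ and apply Lemma 5 with parameters $\eta/2$ and $\delta/(GT(T+1))$. Convert the resulting controller to a plan by Lemma 6(a), and take the minimum with $u$. This gives a plan $y^j$ inside the corridor.

As a competitor, apply Lemma 6(b) to the plan $\min(z,\ell+s_j)$. This plan ends at $z_T$ when $j^*=j$. The two conversions together cost at most $3nG(s-1)$, so
$$\mathbb E\big[\mathbb 1(j^*=j)\,\varphi(y^j)\big]\le\mathbb E\Big[\mathbb 1(j^*=j)\Big(\varphi(z)+3nGs_{j-1}+\frac\eta2Gw\Big)\Big]+\frac{\delta}{T+1}. \tag{6}$$

*Merging the bands.* Set $\hat y^0=y^0$ and
$$\hat y^j=\operatorname{clip}\big(\hat y^{j-1};\,y^j-s_{j-1},\,y^j+s_{j-1}\big).$$
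Let $y$ be the last of these plans. All of them lie in the corridor. For $j>j^*$ we have $w\le s_{j-1}$, so the clipping has no effect at time $T$. Thus $y_T=\hat y_T^{j^*}$, and
$$\|y-y^{j^*}\|\le n\,s_{j^*-1}.$$

Summing (6) over the bands now gives
$$\mathbb E\,\varphi(y)\le\mathbb E\,\varphi(z)+4nG\,\mathbb E\,s_{j^*-1}+\frac\eta2G\,\mathbb Ew+\delta .$$

Fix a sample path. As $\nu$ varies, the nonzero values of $s_{j^*-1}$ are distinct powers of two below $w$. Their sum is at most $2w$. Hence $\mathbb E\,s_{j^*-1}\le2\,\mathbb Ew/H$, and the claim follows from the choice of $H$. **Q.E.D.**

### 4.5. Performance Guarantee

Given $\varepsilon\in(0,1)$, set
$$K=\lceil14G/\varepsilon\rceil,\qquad \eta=\frac{\varepsilon}{6G(7nKG)^K}.$$
Build the corridor of §4.2, enlarge the process by it, and let $\tilde\pi$ execute the plan of Lemma 7. Both steps are efficient. Proposition 1(a), Lemma 3 and Lemma 7 give
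$$\mathbb E[\mathcal R(\tilde\pi)]\le R^o+\frac{7GS}{K}+3\eta G(7nKG)^KS+\delta\le R^o+\varepsilon S+\delta .$$
Restoring the original unit of money and dividing $\varepsilon$ and $\delta$ by constants proves our main result.

**Theorem 1.** *Fix a network $(A,r)$ and $\varepsilon\in(0,1)$. There is a constant $D=D(A,r,\varepsilon)$ with the following property. For every horizon $T$, capacity vector $M$, demand process as in §2, and $\delta\in(0,1/2]$, the policy $\tilde\pi$ uses at most $(T/\delta)^D$ operations, has depth at most $D$, and satisfies*
$$\mathbb E[\mathcal R(\tilde\pi)]\le(1+\varepsilon)\,\mathbb E[\mathcal R(\pi^o)]+\varepsilon\,\mathbb E[\Delta]+\delta .$$
*The term $\mathbb E[\Delta]$ vanishes whenever the hindsight optimum is unique on every sample path. This holds for all fares outside finitely many hyperplanes determined by $A$. It also holds for one resource with unit-size requests and distinct fares.*

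The error $\delta$ comes only from estimating conditional expectations. It disappears if they are evaluated exactly. With a bounded number of simulator calls it cannot be removed, even for two classes.

To see this, take one seat and a low-fare request in period 1. Period 2 brings another low-fare request, except on a very rare event. On that event it brings a high-fare request under one demand law and no request under another. Both laws have $R^o=0$, but they require opposite first decisions. A bounded number of calls cannot distinguish them if the event is rare enough.

## 5. Networks with Tied Fares

Consider one resource and three products:

| Product | Seats | Fare |
|---|---|---|
| single | 1 | 1 |
| group | 3 | 3 |
| premium | 1 | 2 |

Three singles tie with one group. Revenue equals the number of seats sold plus the number of premiums accepted. Call an outcome *perfect* if all seats are sold and all premiums are accepted. A perfect outcome has zero regret. If one is possible on a sample path, every other outcome has regret at least one.

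**Theorem 2.** *On this network, let $D\ge1$, $M=D+5$ and $T=4D+11$. Consider any policy of depth at most $D$ whose number of simulator calls has a finite bound independent of the demand law. There is a demand process with $R^o=0$ on which this policy has expected regret at least $6^{-D-1}$.*

*Proof.* We draw a demand law at random, using a large integer $\Lambda$.

*Construction.* A *gadget* has a level $k$, a type $\sigma\in\{0,1\}$, and a residue $p$ modulo 3.

A gadget of level 0 is deterministic. It presents $\nu$ premiums, where $\nu\in\{0,1,2\}$ and $\nu+2\equiv p$. It then presents $2-\sigma$ singles, followed by $M$ groups.

A gadget of level $k\ge1$ takes three periods. It shows a uniform label from $\{1,\dots,\Lambda\}$, presents a single, and shows a fair coin. The coin selects one of two *children* attached to the label, and the process continues in that child. The children have level $k-1$ and residues $p$ and $p-1$. Their types $(\sigma_1,\sigma_2)$ are uniform subject to
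$$\sigma_1+\sigma_2\equiv1+\sigma\pmod 2,$$
independently over labels. Types are drawn once, as part of the demand law. They do not appear in the information sets.

The whole process begins with a single in period 1. A fair coin then selects one of two *top* gadgets of level $D$. One has residue $M$ and type $\tau$, and the other has residue $M-1$ and type $1-\tau$. The bit $\tau$ is uniform. Empty periods pad the horizon to $T$.

*The optimal regret is zero.* Suppose we enter a gadget of level $k$ with $x\ge k+4$ seats. We claim that a seller who knows the types can guarantee a perfect outcome unless $\sigma=1$ and $x\equiv p$.

At level 0, a perfect outcome is possible exactly when $(x-\nu)\bmod3\le2-\sigma$, which gives the claim. At a higher level, the seller chooses between $x$ and $x-1$ seats after seeing the label. Both choices are excluded by the children only if their types are $(1,1)$ and $x\equiv p$. The pair $(1,1)$ occurs only when $\sigma=1$. This proves the claim.

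Exactly one decision in period 1 avoids the excluded residue of the type-1 top gadget, and it is determined by $\tau$. Hence $R^o=0$.

*The bit $\tau$ stays hidden.* Consider the simulations made before the first decision. Call a gadget of level 0 *exposed* if a simulated path enters it. Call a higher gadget exposed if, for some label, both children are exposed.

The number of calls is bounded. So with probability $1-o(1)$ as $\Lambda\to\infty$, no two fresh draws give the same label in the same gadget. On this event, an exposed gadget of level $k$ has been entered by a path of depth at most $D-k$.

This is clear for $k=0$. For $k\ge1$, induction gives two distinct paths of depth at most $D-k+1$ that enter the two children of one label. Each is either the path on which the label was drawn or descends from it through further calls. At least one is a proper descendant, so the path on which the label was drawn has depth at most $D-k$.

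Simulated paths have positive depth, so neither top gadget is exposed.

Now flip the types of both top gadgets. Whenever a gadget of positive level is flipped, flip one unexposed child under each of its labels, chosen by a fixed rule. Such a child exists because the flipped gadget is unexposed. This preserves all parity constraints and changes no level-0 gadget that was entered. It is therefore a bijection between the type assignments with $\tau=0$ and those with $\tau=1$ that are consistent with the observations.

All consistent assignments are equally likely, so $\tau$ remains uniform. The first decision is thus wrong with probability at least $1/2-o(1)$.

*The cost of a wrong decision.* By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every type-1 gadget of positive level has child types $(1,1)$ under at least a third of its labels. Assume this holds.

After a wrong decision, the real path enters the type-1 top gadget at its excluded residue with probability $1/2$. At each level it then meets a $(1,1)$ label with probability at least $1/3$. Whatever the policy decides there, the coin selects the child that excludes the new residue with probability $1/2$. Reaching level 0 in this way makes a perfect outcome impossible.

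Averaged over demand laws, the expected regret is therefore at least $(1/4-o(1))\,6^{-D}$. For large $\Lambda$, some law gives at least $6^{-D-1}$. **Q.E.D.**

Taking $\delta<6^{-D-1}$ shows that Theorem 1 would be false without the term $\varepsilon\,\mathbb E[\Delta]$, even if $1+\varepsilon$ were replaced by any constant. Theorem 2 bounds depth only. It does not exclude a polynomial-time policy whose depth grows with $T$ or $1/\delta$.

## 6. Conclusion

On a fixed network with generic fares, the optimal regret under arbitrary exogenous demand can be matched within $1+\varepsilon$, up to a sampling error $\delta$, in time polynomial in $T/\delta$. The main device is regret parity with uneven odds, which identifies the region in which a near-optimal policy needs to move.

Three questions remain open. (a) Can the exponent be made polynomial in $1/\varepsilon$? (b) Can tied fares be handled in polynomial time with growing depth? (c) Does the result extend to pricing, or to requests that can be served in several ways? The last question needs a new corridor, since ours relies on each product having its own accept/reject counter.

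## Appendix: Omitted Technical Proofs

**Proof of Proposition 1.** We use Graver's theorem [8] for the matrix $[A\ \ I]$, in the following form. There is a finite set $\mathcal G$ of nonzero integer vectors, depending only on $A$, such that every $v\in\mathbb Z^n$ is a sum of members $g$ of $\mathcal G$, with repetitions allowed, for which $(v,Av)$ and all the $(g,Ag)$ lie in one closed orthant. Set
$$c=\min\{|r\cdot g|/\|g\|:\ g\in\mathcal G,\ r\cdot g\ne0\}.$$
The set is nonempty because $\mathcal G$ spans $\mathbb R^n$.

Let $x$ be feasible for the hindsight problem, and decompose $x-x^*$ in this way. Adding any partial sum to $x^*$ gives a feasible vector, since its coordinates and resource use lie between those of $x^*$ and $x$. By optimality of $x^*$, every summand has $r\cdot g\le0$.

The summands with $r\cdot g=0$ lead from $x^*$ to another optimum, so their sum has norm at most $\Delta$. Each other summand has $r\cdot g\le-c\|g\|$. Therefore
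$$r\cdot(x^*-x)\ge c\,(\|x-x^*\|-\Delta). \tag{7}$$
If $r\cdot g\ne0$ for all $g\in\mathcal G$, the same decomposition shows that every feasible $x\ne x^*$ has strictly smaller revenue. Then $\Delta=0$.

Next, let $0\le y\le N$ be an integer vector. Present its requests in any order, accept each one if capacity suffices, and let $x\le y$ be the resulting sales. Charge each blocked request to a resource that blocked it. The first request charged to a resource, together with the earlier sales, exceeds that resource's capacity by at least one. Each further request charged to it uses at least one more unit. Hence $\|y-x\|\le\|(Ay-M)^+\|$, and so
$$\varphi(y)\ge r\cdot(x^*-x)+c\,\|y-x\| .$$
This proves the inequality in (a), and equality is immediate when $Ay\le M$. Combined with (7), it proves (c). Part (b) follows from the formula for $\varphi$. **Q.E.D.**

**Proof of Lemma 6.** Work with one coordinate, and write $v=y-\ell$. An interval with $U$ up-opportunities contains between $\lfloor U/s\rfloor$ and $\lceil U/s\rceil$ up-letters. The same holds in the downward direction.

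(a) After seeing $q_t$, raise $v$ at an up-opportunity if $v<sq_t$, and lower it at a down-opportunity if $v>sq_t$. This keeps $v\ge0$.

Fix $t$, and let $\tau\le t$ be the last time at which $sq-v\le0$. On $(\tau,t]$, the process $v$ used all $U$ up-opportunities and never moved down. Meanwhile $sq$ rose by at most $s\lceil U/s\rceil\le U+s-1$. Thus $sq_t-v_t\le s-1$. The opposite bound is symmetric.

(b) After seeing $v_t$, raise $q$ at an up-letter if $s(q+1)\le v_t$, and lower it at a down-letter if $s(q-1)\ge v_t$. This keeps $q$ in $\{0,\dots,L\}$.

Fix $t$, and let $\tau\le t$ be the last time at which $v-sq\le s-1$. On $(\tau,t]$, the controller used every up-letter and never moved down. If this interval has $U$ up-opportunities, then $v$ rose by at most $U$, while $sq$ rose by at least $s\lfloor U/s\rfloor\ge U-(s-1)$. Thus $v_t-sq_t\le2(s-1)$. The opposite bound is symmetric. **Q.E.D.**
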